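# Momentum Multi-Marginal Schrödinger Bridge Matching Converges at a Rate Independent of the Number of Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstructing smooth dynamics from population snapshots requires a coupling of all the snapshots at once. Momentum Multi-Marginal Schrödinger Bridge Matching (3MSBM) computes one by alternating between spline-like bridges and a Markovian fit in phase space. Its convergence theorem gives no rate, and existing rates for related schemes concern two marginals and fully observed states. We prove a non-asymptotic bound for the exact 3MSBM iteration, valid for every noise level, every time grid and all marginals with finite second moments. Suppose the marginals lie in balls of radius $\rho$, the noise level is $\sigma$ and the minimal time gap is $h$. Then each iteration contracts the KL error by the factor $1-\exp(-C\max\{1,\rho^2/(\sigma^2h^3)\})$, where $C$ is universal. **This factor depends on neither the number of marginals nor the dimension.** For unbounded marginals, the error per snapshot tends to zero at a rate governed by the tails alone. An example with three marginals shows that the order of the exponent cannot be improved.

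## 1 Introduction

The Schrödinger Bridge (SB) is the process closest in relative entropy to a reference diffusion, among all processes with prescribed marginals. Iterative Markovian Fitting (IMF; [1, 2]) computes it by alternating two projections, both of which preserve the marginals.

Trajectory inference involves many snapshots and calls for smooth paths. The momentum multi-marginal Schrödinger Bridge (mmSB; [3]) therefore places the noise on the velocity and constrains only the positions. Theodoropoulos, Saravanos, Theodorou and Liu [4] extended IMF to this problem. Their convergence theorem asserts that, under regularity and finite-entropy assumptions, the iterates of their algorithm, 3MSBM, approach the mmSB in KL divergence. It does not say how many iterations are needed, or how that number grows with the number of snapshots.

Existing analyses do not answer this question. Geometric rates are known for two marginals, either on finite spaces [5] or for strongly or weakly log-concave marginals and a sufficiently long horizon [6]. The multi-marginal convergence results in [7, 8] are qualitative and concern first-order dynamics, where the problem splits into two-marginal problems. With momentum there is no such splitting, because integrating out the unobserved velocities couples every pair of snapshots. Table 1 compares these guarantees.

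**Table 1.** Convergence guarantees for Markovian fitting.

| | Setting | Restrictions | Rate |
|---|---|---|---|
| Sokolov and Korotin [5] | two marginals | finite space, discrete time | geometric |
| Gentiloni Silveri et al. [6] | two marginals | (weak) log-concavity, long horizon | geometric |
| [7], [8] | many marginals, first order | regularity | none |
| Theodoropoulos et al. [4] | many marginals, momentum | regularity | none |
| **This paper** | many marginals, momentum | bounded supports | geometric, uniform in the number of marginals |
| **This paper** | many marginals, momentum | second moments | explicit in the tails, uniform per snapshot |

This paper makes three contributions.

- We show that a Markov process with the right marginals and nearly the right bridges is close to the mmSB, with constants independent of the number of marginals (Proposition 3.3).
- We deduce a convergence rate for 3MSBM that requires no densities, no log-concavity and no lower bound on the noise (Theorem 3.4).
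- We show that the exponential dependence on $\rho^2/(\sigma^2h^3)$ is necessary, even from the independent initialization used in [4] (Proposition 3.6).

## 2 Preliminaries

### 2.1 Momentum Multi-Marginal Schrödinger Bridge

Fix $N\ge1$, a noise level $\sigma>0$ and times $t_0<\dots<t_N$. Set $h_n=t_n-t_{n-1}$ and $h=\min_n h_n$. Let $q_0,\dots,q_N$ be probability measures on $\mathbb R^d$ with finite second moments. Write $q=\bigotimes_n q_n$, and let $\Pi$ be the set of their couplings.

Paths are continuous curves $m_t=(X_t,V_t)\in\mathbb R^{2d}$. The snapshots are $Y_n=X_{t_n}$. The reference measure $\mathbb Q$ follows
$$dX_t=V_t\,dt,\qquad dV_t=\sigma\,d\mathsf B_t,$$
where $\mathsf B$ is a Brownian motion. Its initial measure is $e^{-\kappa|v|^2/2}dx\,dv$, with $\kappa\ge0$ arbitrary. Under $\mathbb Q$, the positions $y_n$ and velocities $v_n$ at the times $t_n$ have density proportional to $e^{-\mathcal A}$, where
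$$\mathcal A(y,v)=\frac\kappa2|v_0|^2+\sum_{n=1}^N\frac{3|v_{n-1}+v_n-2\delta_n|^2+|v_n-v_{n-1}|^2}{2\sigma^2h_n},\qquad \delta_n=\frac{y_n-y_{n-1}}{h_n}.\tag{1}$$
Hence $Y$ has density proportional to $e^{-c}$, with
$$c(y)=\min_v\mathcal A(y,v)=\tfrac12\sum_{i,j}K_{ij}\langle y_i,y_j\rangle\ge0 .$$

The conditional law $\mathbb Q^y$ given $Y=y$ is the multi-marginal momentum Brownian bridge of [4]. It is Gaussian and Markov. Its mean is linear in $y$, and its covariance does not depend on $y$. For a law $\pi$, put $\mathbb Q^\pi=\int\mathbb Q^y\,\pi(dy)$. For a product $\lambda=\bigotimes_n\lambda_n$ of finite nonzero measures, let $\nu_\lambda$ be the probability measure proportional to $e^{-c}\lambda$. The mmSB is
$$\mathbb P^\star=\mathbb Q^{\pi^\star},\qquad \pi^\star=\arg\min_{\pi\in\Pi}\mathrm{KL}(\pi|\nu_q).\tag{2}$$
When the $q_n$ have finite differential entropy, this is the usual minimization of $\mathrm{KL}(\cdot|\mathbb Q)$, since the two objectives differ by a constant. Formulation (2) also covers empirical marginals.

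The set $\Pi$ is convex and closed in total variation, and $\mathrm{KL}(q|\nu_q)<\infty$. By Csiszár's projection theorem [9, Theorems 2.1 and 2.2], $\pi^\star$ exists, is unique, and satisfies
$$\mathrm{KL}(\pi|\nu_q)\ge \mathrm{KL}(\pi|\pi^\star)+\mathrm{KL}(\pi^\star|\nu_q)\qquad(\pi\in\Pi).\tag{3}$$

### 2.2 The Matching Iteration

Let $\mathcal M$ be the set of Markov laws in phase space. As in the convergence analysis of [4], the exact matching step is the projection $\operatorname{proj}_{\mathcal M}(\mathbb P)=\arg\min_{\mathbb V\in\mathcal M}\mathrm{KL}(\mathbb P|\mathbb V)$. Starting from $\pi^0\in\Pi$, 3MSBM sets
$$\mathbb P^k=\mathbb Q^{\pi^k},\qquad \mathbb M^k=\operatorname{proj}_{\mathcal M}(\mathbb P^k),\qquad \pi^{k+1}=\text{law of }Y\text{ under }\mathbb M^k .$$
Its error is $H_k=\mathrm{KL}(\mathbb P^k|\mathbb P^\star)=\mathrm{KL}(\pi^k|\pi^\star)$.

## 3 Uniform Convergence of 3MSBM

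Throughout, $C$ denotes a universal constant that may change from line to line. Choose any centers $z_0,\dots,z_N\in\mathbb R^d$ and define
$$\hat Y_n=\frac{Y_n-z_n}{\sigma h^{3/2}},\qquad \tau(R)=\frac1{N+1}\sum_{n=0}^N\mathbb E_{q_n}\big[|\hat Y_n|^2\mathbf 1_{|\hat Y_n|>R}\big].$$
Let $\Psi(\tau)=\tau\log(e+1/\tau)$, with $\Psi(0)=0$.

**Normalization.** We may assume $z_n=0$ and $\sigma=h=1$. To center, subtract the mean path of $\mathbb Q^z$. This sends $\mathbb Q^y$ to $\mathbb Q^{y-z}$ and changes $c$ by an affine function, whose integral is constant on $\Pi$. Then divide time by $h$, position by $\sigma h^{3/2}$ and velocity by $\sigma h^{1/2}$. Both operations preserve KL divergences and the Markov property. We use these units in Proposition 3.1 and in the proofs.

### 3.1 Locality of the Conditional Bridge

Let $\bar t_n=(t_{n-1}+t_n)/2$, and let
$$Z_n=\big(\sqrt{192}\,h_n^{-3/2}X_{\bar t_n},\ 4h_n^{-1/2}V_{\bar t_n}\big),\qquad 1\le n\le N,$$
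be the rescaled state at that midpoint. The pair $(Z_n,Z_{n+1})$ surrounds the snapshot $Y_n$; at the two ends we omit $Z_0$ and $Z_{N+1}$. Let $\Sigma_n$ be the covariance of this pair under $\mathbb Q^y$, and put $W_n=\Sigma_n^{-1/2}(Z_n,Z_{n+1})$.

**Proposition 3.1.** *We have $\Sigma_n\succeq I$. Under $\mathbb Q^y$, the vector $W_n$ has law $\gamma_n^y=\mathcal N(\ell_n(y),I)$ for a linear map $\ell_n$, and the following hold.*

*(a) $|K_{ij}|\le C2^{-|i-j|}$ and $|\ell_n(y)|\le C\sum_j2^{-|n-j|}|y_j|$.*

*(b) The function $e^{-c(y)}\gamma_n^y(w)$ is the product of a function of $(y_n,w)$ and a function of $(y_{-n},w)$.*

*(c) For every path law $\mathbb L$ and every $y$, we have $\sum_n\mathrm{KL}(\mathbb L_{W_n}|\gamma_n^y)\le8\,\mathrm{KL}(\mathbb L|\mathbb Q^y)$.*

No bound on the ratios $h_n/h_{n+1}$ is needed. The propositions of this section are proved in Appendix B.

### 3.2 Entropy Decrease in One Matching Step

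We first check that the iteration is well defined without regularity assumptions.

**Proposition 3.2.**

*(a) Suppose $\mathrm{KL}(\mathbb P|\mathbb V_0)<\infty$ for some $\mathbb V_0\in\mathcal M$. Then $\mathbb M=\operatorname{proj}_{\mathcal M}(\mathbb P)$ exists, is unique and has the same one-time marginals as $\mathbb P$. Moreover,*
$$\mathrm{KL}(\mathbb P|\mathbb V)\ge\mathrm{KL}(\mathbb P|\mathbb M)+\mathrm{KL}(\mathbb M|\mathbb V)\qquad(\mathbb V\in\mathcal M).$$

*(b) $\mathbb P^\star$ is Markov.*

*(c) $\mathrm{KL}(\pi|\pi^\star)\le\mathrm{KL}(\pi|\nu_\lambda)$ for every $\pi\in\Pi$ and every product $\lambda$ of finite nonzero measures.*

The next inequality is the core of the paper.

**Proposition 3.3.** *Let $\mathbb M\in\mathcal M$, and suppose that the law $\pi$ of $Y$ under $\mathbb M$ satisfies $\pi\in\Pi$ and $\pi\ll q$. Then, for every $R\ge1$,*
$$\mathrm{KL}(\pi|\pi^\star)\le e^{CR^2}\,\mathrm{KL}(\mathbb M|\mathbb Q^\pi)+C(N+1)\Psi(\tau(R)).$$

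The idea is as follows. Under a Markov law, $Y_n$ is independent of the other snapshots given $W_n$. If the bridges are also nearly correct, the law of $Y_n$ given $Y_{-n}$ must be nearly proportional to $e^{-c}\lambda_n$, for one measure $\lambda_n$ that does not depend on $Y_{-n}$. Proposition 3.1(c) sums these local errors without losing a factor of $N$. A tensorization inequality for chains then bounds $\mathrm{KL}(\pi|\nu_\lambda)$ by their sum. By Proposition 3.2(c), the measures $\lambda_n$ never have to be identified.

### 3.3 Convergence

**Theorem 3.4.** *There is a universal constant $C$ with the following property. For all $d$, $N$, $\sigma$, $\kappa$, all time grids, all marginals with finite second moments, and every $\pi^0\in\Pi$ with $H_0<\infty$,*
$$\boxed{\ \mathrm{KL}(\mathbb M^k|\mathbb P^\star)\le H_k\le\big(1-e^{-CR^2}\big)^kH_0+C(N+1)\Psi(\tau(R))\ }$$
*for all $k\ge0$ and $R\ge1$. The independent initialization $\pi^0=q$ satisfies $H_0\le C(N+1)\tau(0)$.*

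*Proof.* Suppose $H_k<\infty$. By Proposition 3.2(a,b), $\mathbb M^k$ exists and $\pi^{k+1}\in\Pi$. Together with the chain rule, the same proposition gives
$$H_{k+1}+\mathrm{KL}(\mathbb M^k|\mathbb Q^{\pi^{k+1}})=\mathrm{KL}(\mathbb M^k|\mathbb P^\star)\le H_k .$$
In particular $\pi^{k+1}\ll\pi^\star\ll q$. Put $\Gamma=e^{CR^2}$ and $\Theta=C(N+1)\Psi(\tau(R))$. Proposition 3.3 gives $H_{k+1}\le\Gamma(H_k-H_{k+1})+\Theta$, that is,
$$H_{k+1}-\Theta\le\frac{\Gamma}{1+\Gamma}(H_k-\Theta).$$
Iterate this and enlarge $C$. For $\pi^0=q$, inequality (3), the bound $c\ge0$ and Proposition 3.1(a) give $H_0\le\mathrm{KL}(q|\nu_q)\le\int c\,dq\le C(N+1)\tau(0)$. ∎

**Corollary 3.5.** *In the setting of Theorem 3.4:*

*(a) If every $q_n$ is supported in a ball of radius $\rho$, and $\beta=\max\{1,\rho^2/(\sigma^2h^3)\}$, then $H_k\le(1-e^{-C\beta})^kH_0$. From $\pi^0=q$, the error is at most $\varepsilon\in(0,1)$ after $e^{C\beta}\log((N+1)/\varepsilon)$ iterations.*

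*(b) In all cases, $H_k\to0$.*

*(c) If $\frac1{N+1}\sum_n\mathbb E e^{|\hat Y_n|^2/b^2}\le2$ and $\pi^0=q$, then $H_k/(N+1)\le C_bk^{-a_b}$ for $k\ge1$. The constants $C_b,a_b>0$ depend only on $b$.*

*Proof.* For (a), let the $z_n$ be the centers of the balls and take $R^2=\beta$, so that $\tau(R)=0$. For (b) and (c), take $R^2=(\log k)/(2C)$ for large $k$. The first term of the bound is then at most $e^{-\sqrt k}H_0$, and $\tau(R)\to0$. In case (c), $\tau(R)\le C_be^{-R^2/(2b^2)}$ for all $R\ge0$. ∎

**Example with 3 marginals.** The order of the exponent in Corollary 3.5(a) is optimal.

**Proposition 3.6.** *Let $d=1$, $\sigma=1$, $\kappa=0$ and $(t_0,t_1,t_2)=(0,1,2)$. Let $q_0=q_1$ be uniform on $\{-R,R\}$, let $q_2$ be the point mass at $0$, and let $\pi^0=q$. There is a universal $a>0$ such that, for all large $R$,*
$$H_k\ge H_0/2>0\qquad\text{whenever }k\le e^{aR^2}.$$

For bounded marginals and large $\beta$, the worst-case number of iterations needed to halve the error is therefore $e^{\Theta(\beta)}$, where the worst case is taken over all $N$ and $d$.

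## 4 Conclusion and Limitations

The contraction factor of 3MSBM on bounded data is controlled by the single ratio $\rho^2/(\sigma^2h^3)$, however many snapshots are coupled. For unbounded data, second moments suffice for convergence.

The analysis concerns exact projections and does not cover regression or simulation errors. The dimension can enter through the radius of the data. The bound deteriorates as $h\to0$, so it addresses longer series of snapshots and not refinement of a fixed time interval. For unbounded marginals our rate is slower than geometric, so it does not replace the two-marginal results of [6] in their regime. We have not optimized $C$.

## Appendix A Summary of Notation

| Symbol | Meaning |
|---|---|
| $y_{-n}$, $y_{>k}$, $y_s$ | coordinates other than $n$, after $k$, in the set $s$ |
| $\mathbb M_W$, $\mathbb M_W^y$ | law of $W$ under $\mathbb M$, and its conditional law given $Y=y$ |
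| $\Vert\cdot\Vert_1$ | total variation norm, at most $2$ between probability measures |
| $\mathrm{Hel}^2(\mu,\mu')$ | $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, which is at most the KL divergence |
| $\imath(A;B)$ | log-density of the joint law with respect to the product of the marginals, evaluated at $(A,B)$ |
| $I(A;B)$ | mutual information, the mean of $\imath(A;B)$ |

We twice use the inequality
$$\mathrm{KL}(\mu|\nu)\le2\,\mathrm{KL}(\mu|\mu')+\log\int\Big(\frac{d\mu'}{d\nu}\Big)^2d\nu .\tag{4}$$
It follows from the Donsker–Varadhan inequality applied to $\log(d\mu'/d\nu)$.

## Appendix B Proofs

### B.1 Proof of Proposition 3.1

By (1), the velocities $v$ are Gaussian given $y$, with a tridiagonal precision matrix $J$ and a mean $\bar v$ that satisfy
$$J_{nn}=\frac4{h_n}+\frac4{h_{n+1}}+\kappa\mathbf 1_{n=0},\qquad J_{n-1,n}=\frac2{h_n},\qquad (J\bar v)_n=\frac{6\delta_n}{h_n}+\frac{6\delta_{n+1}}{h_{n+1}} .$$
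Terms involving $h_0$ or $h_{N+1}$ are omitted. Dividing each row by its diagonal entry gives $(I+E)\bar v=g$. Here $E$ is tridiagonal with absolute row sums at most $1/2$, and $|g_n|\le\frac32\max(|\delta_n|,|\delta_{n+1}|)$. The Neumann series gives $|(I+E)^{-1}_{ij}|\le2^{1-|i-j|}$. Since $h_n\ge1$,
$$|\bar v_n|\le C\sum_j2^{-|n-j|}|y_j| .\tag{5}$$
The gradient $\nabla_{y_n}c(y)=\nabla_{y_n}\mathcal A(y,\bar v)$ is a linear combination, with bounded coefficients, of the $y_j$ and $\bar v_j$ with $|j-n|\le1$. With (5), this proves the bound on $K$.

Given $(y,v)$, the segments are independent. Multiplying the transition densities over the two halves of a segment gives
$$X_{\bar t_n}=\frac{y_{n-1}+y_n}2+\frac{h_n}8(v_{n-1}-v_n)+\sqrt{\frac{h_n^3}{192}}\,\zeta_n,\qquad V_{\bar t_n}=\frac32\delta_n-\frac{v_{n-1}+v_n}4+\frac{\sqrt{h_n}}4\,\zeta_n',$$
where the $\zeta_n,\zeta_n'$ are independent standard Gaussians. Thus $Z-\mathbb EZ=\Lambda(v-\bar v)+(\zeta,\zeta')$ for a matrix $\Lambda$ with
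$$|\Lambda u|^2=\sum_n\frac{3|u_{n-1}-u_n|^2+|u_{n-1}+u_n|^2}{h_n}\le3\langle u,Ju\rangle .$$
It follows that
$$I\preceq\operatorname{Cov}(Z)=I+\Lambda J^{-1}\Lambda^\top\preceq4I .\tag{6}$$
In particular $\Sigma_n\succeq I$. The midpoint formulas and (5) now give the bound on $\ell_n$.

For (b), the function $e^{-c(y)}\gamma_n^y(w)$ is proportional to the density of $(Y,W_n)$ under $\mathbb Q$. This density is obtained from the initial density and a product of transition densities by integrating out $v$. The variables $(y_n,v_n)$ share no factor with any $(y_j,v_j)$, $j\ne n$, because the midpoint states separate them. So the integral factorizes.

For (c), we use the Gaussian Brascamp–Lieb inequality in the form of [10, Theorem 1(i)]: if jointly Gaussian vectors $U_i$ have covariance $T\preceq p\operatorname{diag}(T_{ii})$, then
$$\mathbb E\prod_if_i(U_i)\le\prod_i\big(\mathbb Ef_i(U_i)^p\big)^{1/p}\qquad\text{for all measurable }f_i\ge0.$$
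For $n$ of a fixed parity, the pairs $(Z_n,Z_{n+1})$ are disjoint, and (6) allows $p=4$. For bounded $\phi_n$, the Donsker–Varadhan inequality therefore gives
$$\tfrac14\sum_n\Big(\mathbb E_{\mathbb L}\phi_n(W_n)-\log\int e^{\phi_n}d\gamma_n^y\Big)\le\mathrm{KL}(\mathbb L|\mathbb Q^y),$$
with the sum over one parity class. Optimize each $\phi_n$ and add the two classes. ∎

### B.2 Proof of Proposition 3.2

**(a)** A finite set $\mathcal G=\{r_1<r_2<\cdots\}$ of interior times cuts the path into pieces. Define $\mathbb P^{\mathcal G}$ by drawing the first piece from $\mathbb P$, and each later piece from its $\mathbb P$-conditional law given its starting point. Every piece has the same law under $\mathbb P^{\mathcal G}$ as under $\mathbb P$. For $\mathbb V\in\mathcal M$, the chain rule gives
$$\mathrm{KL}(\mathbb P|\mathbb V)=\mathrm{KL}(\mathbb P|\mathbb P^{\mathcal G})+\mathrm{KL}(\mathbb P^{\mathcal G}|\mathbb V),\qquad \mathrm{KL}(\mathbb P|\mathbb P^{\mathcal G})=\sum_jI\big(m_{[t_0,r_j]};m_{[r_j,r_{j+1}]}\,\big|\,m_{r_j}\big),\tag{7}$$
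where the last piece ends at $t_N$.

If $\mathcal G\subset\mathcal G'$, then $(\mathbb P^{\mathcal G})^{\mathcal G'}=\mathbb P^{\mathcal G'}$. Hence
$$\mathrm{KL}(\mathbb P^{\mathcal G}|\mathbb P^{\mathcal G'})=\mathrm{KL}(\mathbb P^{\mathcal G}|\mathbb V_0)-\mathrm{KL}(\mathbb P^{\mathcal G'}|\mathbb V_0).$$
The finite quantities $\mathrm{KL}(\mathbb P^{\mathcal G}|\mathbb V_0)$ thus decrease under refinement. By Pinsker's inequality, the net $(\mathbb P^{\mathcal G})$ is Cauchy in total variation. Its limit $\mathbb M$ has the one-time marginals of $\mathbb P$.

We have $(\mathbb P^{\mathcal G})^{\{t\}}=\mathbb P^{\mathcal G}$ whenever $t\in\mathcal G$, and the map $\mathbb L\mapsto\mathbb L^{\{t\}}$ is $3$-Lipschitz in total variation. So $\mathbb M^{\{t\}}=\mathbb M$ for all $t$, which is the Markov property. Lower semicontinuity in (7) gives the stated inequality. That inequality identifies $\mathbb M$ as the unique minimizer.

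**(b)** The law $\mathbb Q^{\nu_q}$ is Markov, since on any grid containing the $t_n$ its density with respect to a product measure is a product of nearest-neighbor factors. By the chain rule, $\mathbb P^\star$ is the unique minimizer of $\mathrm{KL}(\cdot|\mathbb Q^{\nu_q})$ under the marginal constraints. By (7), $(\mathbb P^\star)^{\{t\}}$ is also a minimizer, so it equals $\mathbb P^\star$.

**(c)** Normalize the $\lambda_n$. For every $\pi'\in\Pi$,
$$\mathrm{KL}(\pi'|\nu_\lambda)=\mathrm{KL}(\pi'|q)+\int c\,d\pi'+\sum_n\mathrm{KL}(q_n|\lambda_n)+\log\int e^{-c}d\lambda .$$
If $\mathrm{KL}(\pi|\nu_\lambda)<\infty$, then $\mathrm{KL}(\cdot|\nu_\lambda)$ and $\mathrm{KL}(\cdot|\nu_q)$ differ by a finite constant on $\Pi$. So (3) holds with $\nu_\lambda$ in place of $\nu_q$. ∎

### B.3 Proof of Proposition 3.3

We need three lemmas. The first two share the following setting. The pair $(Y,W)$ has law $\mathbb M$, and $Y$ has law $\pi$. We put $\gamma^y=\mathcal N(\ell(y),I)$ for some $\ell\in L^2(\pi)$, and assume
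$$\epsilon:=\mathbb E\,\mathrm{KL}(\mathbb M_W^Y|\gamma^Y)<\infty .$$
Let $p=\int\gamma^y\pi(dy)$ and $\mathcal I(y)=\mathrm{KL}(\mathbb M_W^y|\mathbb M_W)$. By data processing, $\mathrm{KL}(\mathbb M_W|p)\le\epsilon$.

**Lemma B.1 (Information on an event).** *Let $Y'$ be an independent copy of $Y$.*

*(i) For every event $F$ determined by $Y$,*
$$\mathbb E[\mathbf 1_F\,\mathcal I(Y)]\le3\epsilon+\mathbb E\big[\mathbf 1_F(1+|\ell(Y)-\ell(Y')|^2)\big].$$

*(ii) If $A$ is a function of $Y$ and $Z$ is a function of $W$, then $\mathbb E[\imath(A;Z)\mid Y]\le\mathcal I(Y)$ almost surely.*

*(iii) If $Y=(A,B)$ with $A$ and $B$ independent given $W$, then $\imath(A;B)\le\mathcal I(Y)$ almost surely.*

*Proof.* Let $r=d\mathbb M_W/dp$, so that $\mathcal I(y)=\mathrm{KL}(\mathbb M_W^y|p)-\int\log r\,d\mathbb M_W^y$. Convexity and (4) give
$$\mathrm{KL}(\mathbb M_W^y|p)\le\mathbb E\,\mathrm{KL}(\mathbb M_W^y|\gamma^{Y'})\le2\,\mathrm{KL}(\mathbb M_W^y|\gamma^y)+\mathbb E|\ell(y)-\ell(Y')|^2 .$$
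Also $-\log r\le1+(r^{-1/2}-1)^2$, and $\int(r^{-1/2}-1)^2d\mathbb M_W\le\mathrm{Hel}^2(\mathbb M_W,p)\le\epsilon$. This proves (i). In particular $I(Y;W)<\infty$, so the information densities below are integrable.

For (ii), the conditional mean of $\imath(Y;Z)-\imath(A;Z)$ given $Y$ is the KL divergence between the laws of $Z$ given $Y$ and given $A$. It is therefore nonnegative. By data processing, $\mathbb E[\imath(Y;Z)\mid Y]\le\mathcal I(Y)$.

For (iii), conditional independence gives $\imath(A;W)=\imath(A;(B,W))$. So the conditional mean of $\imath(A;W)-\imath(A;B)$ given $Y$ is the KL divergence between the laws of $W$ given $(A,B)$ and given $B$. It is nonnegative, and (ii) finishes the proof. ∎

**Lemma B.2 (Local factorization).** *Let $Y=(A,B)$ take values in a product set, with $A$ and $B$ independent given $W$. Let $\beta\ge1$, and let $u$ be a function on this set. Suppose that $|u|\le\beta$, that $|\ell|^2\le\beta$, and that $e^{-u(a,b)}\gamma^{(a,b)}(w)$ has the form $\phi(a,w)\psi(b,w)$.*

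*Then there is a probability measure $\mu$, equivalent to the law of $A$, such that the kernel $\nu(da|b)\propto e^{-u(a,b)}\mu(da)$ satisfies*
$$\mathbb E\,\mathrm{KL}\big(\pi(\cdot|B)\,\big|\,\nu(\cdot|B)\big)\le e^{C\beta}\epsilon .$$

*Proof.* Put $\mathcal Z=\int e^ud\pi$ and $\tilde\pi=e^u\pi/\mathcal Z$. The density $d\tilde\pi/d\pi$ lies in $[e^{-2\beta},e^{2\beta}]$. We show that $\tilde\pi$ is close to the product $\omega=\tilde\pi_A\otimes\tilde\pi_B$ of its marginals.

*Step 1: Hellinger distance.* Draw $W$ from $\mathbb M_W$, and then draw two conditionally independent copies $(A,B)$ and $(A',B')$ given $W$. Call the joint law $\hat{\mathbb M}$. It is invariant under the swap $\mathsf s$ of $A$ and $A'$. The same construction applied to $\pi(dy)\gamma^y(dw)$ gives
$$\hat{\mathbb P}=\pi(dy)\,\pi(dy')\,\frac{\gamma^y(w)\gamma^{y'}(w)}{p(w)}\,dw .$$
The chain rule, conditioning first on $W$, gives $\mathrm{KL}(\hat{\mathbb M}|\hat{\mathbb P})\le2\epsilon$. By the triangle inequality, $\mathrm{Hel}^2(\hat{\mathbb P},\mathsf s\hat{\mathbb P})\le8\epsilon$.

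The $(y,y')$-marginal of $\hat{\mathbb P}$ is $g\cdot\tilde\pi^{\otimes2}$, where
$$g(y,y')=\mathcal Z^2e^{-u(y)-u(y')}\int\frac{\gamma^y\gamma^{y'}}p\,dw .$$
The factorization hypothesis makes $g$ invariant under $\mathsf s$. By Cauchy–Schwarz,
$$\int\frac{\gamma^y\gamma^{y'}}p\,dw\ge\Big(\int\sqrt{\gamma^y\gamma^{y'}}\,dw\Big)^2=e^{-|\ell(y)-\ell(y')|^2/4}\ge e^{-\beta},$$
so $g\ge e^{-5\beta}$. Hence $\mathrm{Hel}^2(\tilde\pi^{\otimes2},\mathsf s\tilde\pi^{\otimes2})\le8e^{5\beta}\epsilon$. Projecting onto $(a,b)$ gives
$$\mathrm{Hel}^2(\tilde\pi,\omega)\le\eta:=8e^{5\beta}\epsilon .$$

*Step 2: KL divergence.* Since $I(A;B)\le I(A;W)<\infty$, the density $f=d\tilde\pi/d\omega$ exists. By Lemma B.1(iii), $\log f\le6\beta+\mathcal I$ holds $\pi$-almost surely. Let $\varphi(f)=f\log f-f+1\ge0$ and $F=\{f>4\}$.

Off $F$, we have $\varphi(f)\le(f-1)^2\le9(\sqrt f-1)^2$. On $F$, we have $\varphi(f)\le f\log f$ and $f\le4(\sqrt f-1)^2$. The last bound gives $\pi(F)\le4e^{2\beta}\eta$. Lemma B.1(i) now yields
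$$\int\varphi(f)\,d\omega\le9\eta+e^{2\beta}\int_F(6\beta+\mathcal I)\,d\pi\le9\eta+e^{2\beta}\big(3\epsilon+(1+10\beta)\pi(F)\big)\le e^{C\beta}\epsilon .$$

*Step 3: removing the tilt.* Let $\omega'=\mathcal Ze^{-u}\omega$, and write $|\omega'|$ for its mass. Then $d\pi/d\omega'=f$. Using $\log|\omega'|\le|\omega'|-1$,
$$\mathrm{KL}\Big(\pi\,\Big|\,\frac{\omega'}{|\omega'|}\Big)\le\int\varphi(f)\,d\omega'\le e^{2\beta}\int\varphi(f)\,d\omega .$$
Under $\omega'/|\omega'|$, the law of $A$ given $B$ is the required kernel with $\mu=\tilde\pi_A$. The chain rule concludes the proof. ∎

**Lemma B.3 (Tensorization on a chain).** *Let $\beta\ge1$, let $\lambda_1,\dots,\lambda_r$ be probability measures on Polish spaces, and let*
$$\nu\propto\exp\Big(-\sum_{i<j}u_{ij}(y_i,y_j)\Big)\bigotimes_i\lambda_i,\qquad |u_{ij}|\le\beta2^{-|i-j|}.$$
*Then every probability measure $\pi\ll\nu$ satisfies*
$$\mathrm{KL}(\pi|\nu)\le e^{C\beta}\sum_j\mathcal E_j,\qquad \mathcal E_j=\mathbb E_\pi\mathrm{KL}\big(\pi(\cdot|y_{-j})\,\big|\,\nu(\cdot|y_{-j})\big).$$

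*Proof.* Conditional laws of $\nu$ are defined everywhere by the Gibbs formula. They satisfy the same hypothesis, with new $\lambda_i$. Let
$$\Delta_j=\mathbb E_\pi\|\pi(\cdot|y_{-j})-\nu(\cdot|y_{-j})\|_1 .$$
By Pinsker's and Jensen's inequalities, $\Delta_j^2\le2\mathcal E_j$.

*Step 1: total variation.* Let $f=d\pi/d\nu$, and let $y,y'$ be independent with law $\nu$. Changing one coordinate at a time,
$$\|\pi-\nu\|_1\le\mathbb E|f(y)-f(y')|\le\sum_j\mathbb E\big|f(y'_{<j},y_j,y_{>j})-f(y'_{<j},y'_j,y_{>j})\big| .$$
The interactions $u_{il}$ with $i\le j\le l$ have total size at most $4\beta$. So $\nu$ is within a factor $e^{8\beta}$ of a product $\nu^-(dy_{<j})\lambda_j(dy_j)\nu^+(dy_{>j})$, and $\nu(\cdot|y_{-j})$ is within the same factor of $\lambda_j$. The $j$th term is therefore at most
$$e^{32\beta}\iint|f(y)-f(a,y_{-j})|\,\nu(da|y_{-j})\,\nu(dy)\le2e^{32\beta}\Delta_j .$$
Applying this conditionally on $y_{>k}$ and averaging gives
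$$\mathbb E_\pi\|\pi(\cdot|y_{>k})-\nu(\cdot|y_{>k})\|_1\le e^{C\beta}\sum_{j\le k}\Delta_j .\tag{8}$$

*Step 2: loss of memory.* For bounded $g$, let $g_k=\mathbb E_\nu[g|y_{>k}]$. Thus $g_0=g$, and $g_k=\nu(g)$ for $k\ge r$. The oscillation $o_k$ of $g_k$ is nonincreasing in $k$. Define
$$b_k=\sup_{m\ge0}\,2^m\sup\{|g_k(y)-g_k(y')|:\ y_j=y_j'\text{ for }k<j\le k+m\}\ \ge o_k .$$

Let $L\ge1$, and suppose that $y,y'$ agree on the indices in $(k+L,k+L+m]$. The two conditional energies of the first $k+L$ coordinates differ by at most $4\beta2^{-m}$. So the two conditional laws have density ratio at least $\exp(-8\beta2^{-m})$. Integrating $g_k$ against them gives
$$|g_{k+L}(y)-g_{k+L}(y')|\le\big(1-e^{-8\beta2^{-m}}\big)o_k+2^{-L-m}b_k .$$
With $\alpha=e^{-8\beta}$, we obtain
$$o_{k+L}\le(1-\alpha)o_k+2^{-L}b_k,\qquad b_{k+L}\le8\beta o_k+2^{-L}b_k .$$
Take $\vartheta=\alpha/(16\beta)$ and $L=\lceil\log_2(4/\vartheta)\rceil\le C\beta$. Then $o_{k+L}+\vartheta b_{k+L}\le(1-\alpha/2)(o_k+\vartheta b_k)$. Consequently
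$$o_k\le2b_0\theta_k,\qquad\theta_k=(1-\alpha/2)^{\lfloor k/L\rfloor}.$$

Put $D_j=\sum_{k\ge j-1}\theta_k$, so that $\sum_{j\ge1}D_j\le4L^2/\alpha^2\le e^{C\beta}$. Since $g_k=\mathbb E_\nu[g_{k-1}|y_{>k}]$, telescoping and (8) give
$$|\pi(g)-\nu(g)|\le\sum_{k=1}^r|\pi(g_{k-1}-g_k)|\le e^{C\beta}\sum_{k=1}^ro_{k-1}\sum_{j\le k}\Delta_j\le e^{C\beta}b_0\sum_jD_j\Delta_j .\tag{9}$$

*Step 3: entropy.* Let $\pi_1,\nu_1$ be the first marginals, and let $\pi_1'=\mathbb E_\pi\nu(\cdot|y_{>1})$. By convexity, $\mathrm{KL}(\pi_1|\pi_1')\le\mathcal E_1$.

Let $g^a(y)$ be the density of $\nu(\cdot|y_{>1})$ with respect to $\nu_1$, evaluated at $a$. Then $\nu(g^a)=1$ and $\pi(g^a)=(d\pi_1'/d\nu_1)(a)$. We have $g^a\le e^{4\beta}$, and changing the coordinates after $m$ changes $\log g^a$ by at most $8\beta2^{-m}$. So (9) applies to $g^a$ with $b_0\le8\beta e^{4\beta}$, uniformly in $a$. By (4) and Cauchy–Schwarz,
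$$\mathrm{KL}(\pi_1|\nu_1)\le2\mathcal E_1+\sup_a|\pi(g^a)-1|^2\le2\mathcal E_1+e^{C\beta}\sum_jD_j\mathcal E_j .$$
Apply this bound conditionally on $y_{<n}$, average, and sum over $n$. The chain rule gives
$$\mathrm{KL}(\pi|\nu)\le\sum_n\Big(2\mathcal E_n+e^{C\beta}\sum_{j\ge n}D_{j-n+1}\mathcal E_j\Big)\le e^{C\beta}\sum_j\mathcal E_j .\qquad∎$$

**Proof of Proposition 3.3.** We may assume $\epsilon:=\mathrm{KL}(\mathbb M|\mathbb Q^\pi)<\infty$. Let $\epsilon_n=\mathbb E\,\mathrm{KL}(\mathbb M_{W_n}^Y|\gamma_n^Y)$. Proposition 3.1(c), applied conditionally on $Y$, gives
$$\sum_n\epsilon_n\le8\epsilon .\tag{10}$$

*Step 1: exceptional snapshots.* Write $\tau=\tau(R)$ and $T=(N+1)\tau$. Define
$$\xi_j=|Y_j|\mathbf 1_{|Y_j|>R},\qquad\Xi_n=\sum_j2^{-|n-j|}\xi_j,\qquad S=\{n:\Xi_n>R\}.$$
Young's convolution inequality gives
$$R^2\,\mathbb E|S|\le\sum_n\mathbb E\,\Xi_n^2\le9T .\tag{11}$$
Since $\xi_n$ is either $0$ or larger than $R$, the event $G_n=\{n\notin S\}$ is a product set in $(Y_n,Y_{-n})$:
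$$G_n=\{|Y_n|\le R\}\cap\Big\{\sum_{j\ne n}2^{-|n-j|}\xi_j\le R\Big\}.$$
On $G_n$, we have $\sum_j2^{-|n-j|}|Y_j|\le4R$.

*Step 2: the remaining snapshots.* By the Markov property, $Y_n$ and $Y_{-n}$ are independent given $W_n$. This remains true after conditioning on the product set $G_n$. If $\pi(G_n)>0$, apply Lemma B.2 to $\mathbb M(\cdot|G_n)$ with
$$A=Y_n,\qquad B=Y_{-n},\qquad u=\sum_{j\ne n}K_{nj}\langle y_n,y_j\rangle,\qquad\beta=CR^2 .$$
Its hypotheses follow from Proposition 3.1(a,b), and its error parameter is at most $\epsilon_n/\pi(G_n)$. Let $\mu$ be the measure it provides, and let $\lambda_n$ be the probability measure proportional to $e^{K_{nn}|a|^2/2}\mu(da)$. If $\pi(G_n)=0$, let $\lambda_n$ be the point mass at $0$. Each $\lambda_n$ is supported in the ball $\mathcal B=\{|a|\le R\}$, and
$$\mathbb E\Big[\mathbf 1_{G_n}\mathrm{KL}\big(\pi(\cdot|Y_{-n},G_n)\,\big|\,\nu_\lambda(\cdot|Y_{-n})\big)\Big]\le e^{CR^2}\epsilon_n ,\tag{12}$$
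where $\nu_\lambda(da|y_{-n})\propto e^{-c(a,y_{-n})}\lambda_n(da)$ is defined for every $y_{-n}$.

For an index set $s$ and values $y_s$, define
$$\mathcal Z(s,y_s)=\int e^{-c(y_s,\cdot)}d\lambda_{s^c},\qquad\nu^{s,y_s}=\frac{e^{-c(y_s,\cdot)}\lambda_{s^c}}{\mathcal Z(s,y_s)} .$$
Let $U=(S,Y_S)$. The value of $U$ determines every $\xi_j$, so each nonempty fiber of $U$ is the full product $\mathcal B^{S^c}$ in the remaining coordinates. On $G_n$, the variable $U$ is a function of $Y_{-n}$. Hence the single-site conditional laws of $\pi(\cdot|U)$ and $\nu^U$ are the kernels in (12).

Moreover, $\pi(\cdot|U)\ll\nu^U$ almost surely. Indeed, $\pi\ll q$, and $(d\lambda_n/dq_n)(Y_n)>0$ almost surely on $G_n$.

By Proposition 3.1(a), Lemma B.3 applies to $\nu^U$ with $\beta=CR^2$. Relabeling $S^c$ consecutively only shortens distances, so it preserves the hypothesis. Averaging over $U$ and using (10) and (12),
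$$\mathbb E\,\mathrm{KL}\big(\pi(\cdot|U)\,\big|\,\nu^U\big)\le e^{CR^2}\epsilon .\tag{13}$$
If $\tau=0$, then $S$ is empty and the left side is $\mathrm{KL}(\pi|\nu_\lambda)$. Proposition 3.2(c) then completes the proof. From now on assume $\tau>0$.

*Step 3: extending $\lambda$ to the tails.* Suppose $y'\in\mathcal B^{N+1}$ and $y$ agrees with $y'$ outside $s$. By Proposition 3.1(a),
$$|c(y)-c(y')|\le w_s(y):=\sum_{n\in s}w(y_n),\qquad w(a)=C(R^2+|a|^2).$$
Therefore $|\log\mathcal Z(s,y_s)-\log\mathcal Z(\emptyset)|\le w_s(y)$ for all $s$ and $y_s$. Set
$$\eta=\min\{\tau,1\},\qquad\bar\lambda_n=\lambda_n+\eta e^{-w}q_n,\qquad\mathsf p(s)=\frac{\eta^{|s|}}{(1+\eta)^{N+1}} .$$
The weights $\mathsf p(s)$ sum to $1$. Expanding the product $\bar\lambda$ over subsets gives $\int e^{-c}d\bar\lambda\le(1+\eta)^{N+1}\mathcal Z(\emptyset)$. Keeping one term of the same expansion gives
$$\nu_{\bar\lambda}(dy)\ge\mathsf p(s)\,e^{-2w_s(y)}\,q_s(dy_s)\,\nu^{s,y_s}(dy_{s^c}).$$
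Let $f_s$ be the density of the law of $Y_s$ with respect to $q_s$. Since $\pi(S=s,\,Y_s\in\cdot)\le f_sq_s$, we obtain
$$\mathrm{KL}(\pi|\nu_{\bar\lambda})\le\mathbb E\,\mathrm{KL}\big(\pi(\cdot|U)\,\big|\,\nu^U\big)+2\,\mathbb Ew_S(Y)+\mathbb E\log\frac1{\mathsf p(S)}+\mathbb E\log f_S(Y_S).\tag{14}$$
By (11) and $R\ge1$,
$$\mathbb Ew_S(Y)\le CT,\qquad\mathbb E\log\frac1{\mathsf p(S)}\le(N+1)\eta+9T\log\frac1\eta\le C(N+1)\Psi(\tau).\tag{15}$$

*Step 4: the last term of (14).* Let $\imath_0=0$, and let $\imath_n=\imath(Y_n;Z_n)$ under $\mathbb M$ for $n\ge1$. Given the path up to time $\bar t_n$, the law of $Y_n$ depends only on $Z_n$, and $e^{\imath_n}$ is its density with respect to $q_n$, evaluated at $Y_n$. So, for a fixed set $s$ with largest element $n\ge1$,
$$\mathbb E\big[f_s(Y_s)e^{-\imath_n}\,\big|\,m_{[t_0,\bar t_n]}\big]\le f_{s\setminus\{n\}}(Y_{s\setminus\{n\}}).$$
Since $f_\emptyset=f_{\{0\}}=1$, induction gives $\mathbb E[f_s(Y_s)\exp(-\sum_{n\in s}\imath_n)]\le1$. Summing against $\mathsf p(s)$ shows that $\mathsf p(S)f_S(Y_S)\exp(-\sum_{n\in S}\imath_n)$ has mean at most $1$. By Jensen's inequality,
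$$\mathbb E\log f_S(Y_S)\le\mathbb E\log\frac1{\mathsf p(S)}+\sum_n\mathbb E[\mathbf 1_{n\in S}\,\imath_n].\tag{16}$$

Proposition 3.1(a) gives $|\ell_n(Y)|\le C(R+\Xi_n)$. Apply Lemma B.1(i,ii) with $W=W_n$ and $F=\{n\in S\}$, and then use (10) and (11):
$$\sum_n\mathbb E[\mathbf 1_{n\in S}\,\imath_n]\le3\sum_n\epsilon_n+CR^2\,\mathbb E|S|+C\sum_n\mathbb E\,\Xi_n^2\le24\epsilon+CT .\tag{17}$$
Combining (13)–(17) gives $\mathrm{KL}(\pi|\nu_{\bar\lambda})\le e^{CR^2}\epsilon+C(N+1)\Psi(\tau)$. Proposition 3.2(c) concludes the proof. ∎

### B.4 Proof of Proposition 3.6

In this proof, $a_1,a_2,a_3$ are positive universal constants. Minimizing (1) gives $c(y)=\frac34(y_0-2y_1+y_2)^2$. So $\nu_q\propto e^{3y_0y_1}q$. By symmetry this measure belongs to $\Pi$, and hence equals $\pi^\star$. Therefore
$$\pi^\star(Y_0\ne Y_1)\le e^{-6R^2},\qquad H_0=\log\cosh(3R^2)\in(0,3R^2].$$
We show that one iteration barely changes any $\pi\in\Pi$. Let $\mathbb P=\mathbb Q^\pi$.

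*The state reveals $Y_1$.* On $[0,1]$, the mean of $X_t$ under $\mathbb Q^y$ is the natural cubic spline $y_0\phi_0(t)+y_1\phi_1(t)$, where
$$\phi_0=1-\tfrac54t+\tfrac14t^3,\qquad\phi_1=\tfrac32t-\tfrac12t^3,\qquad\phi_0\phi_1'-\phi_0'\phi_1=\tfrac32-\tfrac32t^2+\tfrac12t^3\ge\tfrac12 .$$
So $(\phi_0V_t-\phi_0'X_t)/(\phi_0\phi_1'-\phi_0'\phi_1)$ is Gaussian with mean $y_1$. Its variance is at most $C(1-t)^2$, because $\operatorname{Var}V_t\le C$, $|\phi_0(t)|\le C(1-t)$ and $X_t=y_1-\int_t^1V_s\,ds$. Its sign gives an estimator of $Y_1$ from $m_t$ with error probability at most
$$e(t)=\exp\big(-a_1R^2/(1-t)^2\big).$$

*The past adds little information.* Given $m_r$ with $r<1$, and given $Y_1$, the future is independent of the past. Before time $1$, it solves a linear SDE whose acceleration is the velocity gradient of the Gaussian log-density of $(X_1,X_2)$ given $m_t$, evaluated at $(y_1,0)$. The coefficient of $y_1$ in this acceleration is
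$$\frac{6(2-t)(3-t)}{(1-t)^2(7-3t)},$$
in agreement with the three-marginal formula in [4]. By Girsanov's theorem, the two laws of $m_{[r,r']}$ for $Y_1=\pm R$, started from the same point, have KL divergence at most $CR^2\int_r^{r'}(1-t)^{-4}dt$. Comparing with the law selected by the estimator gives, for $r<r'<1$,
$$I\big(m_{[0,r]};m_{[r,r']}\,\big|\,m_r\big)\le I\big(Y_1;m_{[r,r']}\,\big|\,m_r\big)\le CR^2e(r)\int_r^{r'}(1-t)^{-4}dt .$$
For $r'=1$, the middle term is at most the conditional entropy of $Y_1$ given $m_r$. By Fano's inequality, this is at most $Ce^{-a_1R^2/2}$.

*Summing over a grid.* Consider grids $\mathcal G$ that contain $1$ and whose consecutive points $r<r'<1$ satisfy $1-r'\ge(1-r)/2$. Every grid has such a refinement. Formula (7), applied on $[0,1]$, gives
$$\mathrm{KL}\big(\mathbb P_{[0,1]}\,\big|\,\mathbb P^{\mathcal G}_{[0,1]}\big)\le CR^2\int_0^1\frac{e^{-a_1R^2/(4(1-t)^2)}}{(1-t)^4}\,dt+Ce^{-a_1R^2/2}\le Ce^{-a_2R^2}.$$
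Pinsker's inequality and the total variation limit in Appendix B.2 give $\|\pi^{k+1}-\pi^k\|_1\le Ce^{-a_3R^2}$ for every $k$.

We have $\pi^0(Y_0\ne Y_1)=1/2$. So, for large $R$ and $k\le e^{a_3R^2/2}$, we have $\pi^k(Y_0\ne Y_1)\ge1/3$. By data processing,
$$H_k\ge\tfrac13\cdot6R^2-\log2\ge\tfrac32R^2\ge H_0/2 .\qquad∎$$

## Appendix C Extended Related Works

**Markovian projections.** The Pythagorean relations behind the monotonicity of $H_k$ come from the analysis of IMF in [1, 2]. Making a process Markov at finitely many times and passing to a limit is a device used in [12]. The proof of Proposition 3.2(b) is the standard one; see [11]. Baradat and Léonard [11] also show that Markovianity and irreducibility force a density to factorize. Lemma B.2 can be read as a quantitative form of that principle.

**Momentum bridges.** The problem is due to [3], and the algorithm to [4]. Sampling the bridge by first conditioning the knot velocities also appears in [16]. The exponential decay in Proposition 3.1(a) is the classical diagonal dominance argument for cubic splines.

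**Entropy inequalities.** Logarithmic Sobolev inequalities for one-dimensional systems at all temperatures go back to [13]. Approximate tensorization for general single-site spaces at high temperature is proved in [15]. Lemma B.3 belongs to this line of work. Its proof combines the martingale decomposition of Lu and Yau [14], canonical paths in the manner of Jerrum and Sinclair, and a Doeblin–Fortet estimate. We include it because we need the constant $e^{C\beta}$ uniformly over the single-site measures. Step 3 of Lemma B.2 is the Holley–Stroock perturbation argument.
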